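# Alternating Blocks Defeat Bounded-Recall Mean-Based Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learners that see only the last $M$ reward vectors. Schneider and Vodrahalli (2024) proved that every such learner that is mean-based, such as Hedge on a sliding window, can be forced to incur per-round regret $1/18-o(1)$ over any horizon $T\ge 3M$. We give a shorter proof: reward two actions in turn, in blocks slightly longer than $M/2$. In almost every round the preceding block fills more than half of the window, so the learner picks the action that pays nothing. This gives regret $1/3-o(1)$ for all $T\ge 3M$, and $1/2-o(1)$ for $T\gg M$, which is optimal for two actions. The same construction shows that symmetric bounded-recall learners have constant regret even when they are not stationary.

## 1 Introduction

A common way to make a learning algorithm forget old data is to rerun it, each round, on the most recent $M$ observations. The result is a *bounded-recall* algorithm. One might hope that it inherits the regret guarantee of the original algorithm when $M$ is large.

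Schneider and Vodrahalli (2024, Theorem 4.1) showed that this fails for every *mean-based* algorithm, that is, every algorithm that rarely plays an action whose total reward trails another's by a wide margin. Their proof builds a four-phase instance of length $3M$ and computes the difference between the two actions' window totals as a five-piece linear function of time. It then locates the threshold crossings of this function and adds up the rewards between them. Longer horizons are handled by concatenation, with runs of zero rewards clearing the learner's memory.

We replace this calculation by one observation: a block that occupies more than half of the window determines the leader, whatever else the window contains. This has three consequences.

- **A short proof of the theorem.** Section 3 derives it directly from the definitions, for every $T\ge 3M$, with $1/3$ in place of $1/18$.
- **The optimal constant.** For $T\gg M$ the bound becomes $1/2-o(1)$. No two-action instance forces more (Section 4.1).
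- **Symmetric learners.** A learner that ignores the order of the rewards in its window has constant regret, even if its rule changes with time (Section 4.2).

Section 4 is not needed for the proof of the main theorem.

**Related work.** The closest work is that of Schneider and Vodrahalli (2024), whose proof is the only earlier one of this theorem that we know. Before them, Zapechelnyuk (2008) showed that better-reply dynamics can have high regret under bounded recall, and Sela and Herreiner (1997) showed that bounded-recall fictitious play can fail to coordinate with itself. Bounded recall alone does not preclude low regret (Lehrer and Solan, 2009; Schneider and Vodrahalli, 2024). Mohri et al. (2026) study the model in connection with next-token prediction.

Our instance is a slowed-down version of the folklore alternating sequence that defeats Follow-the-Leader (see, e.g., de Rooij et al., 2014). It also reflects a familiar fact from time-series analysis, that a moving average can reverse the sign of an oscillation.

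## 2 Model and Preliminaries

We use the model of Schneider and Vodrahalli (2024), with two actions throughout. An instance is a sequence $\mathbf r=(r_1,\dots,r_T)$ of reward vectors in $[0,1]^2$, fixed in advance. In round $t$ the learner chooses a distribution $x_t$ on $\{1,2\}$, earns $\langle x_t,r_t\rangle$, and then sees $r_t$. We set $r_s=0$ for $s\le 0$, and write $e_1=(1,0)$ and $e_2=(0,1)$.

**Definition 2.1 (Per-round regret).** For an algorithm $\mathcal A$ and an instance $\mathbf r$,
$$\mathsf{Reg}(\mathcal A;\mathbf r)=\frac1T\left(\max_{i}\sum_{t=1}^T r_{t,i}-\sum_{t=1}^T\langle x_t,r_t\rangle\right).$$

**Definition 2.2 (Bounded recall).** The *window* of round $t$ consists of rounds $t-M,\dots,t-1$. An algorithm is *$M$-bounded-recall* if $x_t=f_t(r_{t-M},\dots,r_{t-1})$ for fixed functions $f_t$. It is *stationary* if the $f_t$ coincide, and *symmetric* if each $f_t$ is invariant under permutations of its arguments.

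### 2.1 Mean-based learners

Mean-based algorithms were introduced by Braverman et al. (2018). Running one on the window, possibly a different one in each round, gives a learner with the following property.

**Definition 2.3.** An $M$-bounded-recall algorithm is *$M$-mean-based with tolerance $\gamma\in(0,1)$* if, for all rounds $t$ and actions $i,j$,
$$\sum_{s=t-M}^{t-1}(r_{s,j}-r_{s,i})>\gamma M\quad\Longrightarrow\quad x_{t,i}<\gamma. \tag{1}$$
It is *$M$-mean-based* if $\gamma=o(1)$.

This is the property used in the original proof, where the margin is written as $\gamma\cdot 3M$. Rescaling $\gamma$ absorbs the factor 3. Asymptotic notation refers to $M\to\infty$. Appendix A.3 also covers the case where $M$ is fixed and only $\gamma$ tends to zero.

## 3 Alternating blocks force high regret

**Theorem 3.1.** *Let $\mathcal A$ be $M$-mean-based with tolerance $\gamma$. For every $T\ge M$ there is a two-action instance $\mathbf r$ of length $T$ with*
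$$\mathsf{Reg}(\mathcal A;\mathbf r)\ \ge\ \frac12-\frac{M}{2T}-4\gamma-\frac5M .$$
*In particular, if $\gamma=o(1)$, then $\mathsf{Reg}(\mathcal A;\mathbf r)\ge 1/3-o(1)$ for every $T\ge 3M$.*

Given an integer $H$ with $M/2<H\le M$, the *alternating instance* consists of the first $T$ terms of
$$\underbrace{e_1,\dots,e_1}_{H},\ \underbrace{e_2,\dots,e_2}_{H},\ \underbrace{e_1,\dots,e_1}_{H},\ \underbrace{e_2,\dots,e_2}_{H},\ \dots$$
Call the first $M-H$ rounds of each block *early*, and the remaining $L=2H-M$ rounds *late*.

**Lemma 3.2.** *If $L>\gamma M$, then $\mathcal A$ earns less than $\gamma$ in every early round after the first block.*

*Proof.* The window of such a round contains the whole preceding block. Within the window, the action that now pays $0$ has therefore earned at least $H$, and the action that now pays $1$ has earned at most $M-H$. The gap is at least $L>\gamma M$, so (1) applies. ∎

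It remains to choose $H$ so that late rounds are rare.

*Proof of Theorem 3.1.* Take $H=\lfloor(1+\gamma)M/2\rfloor+1$, so that $M/2<H\le M$ and $\gamma M<L\le\gamma M+2$. Action 1 earns at least $T/2$, because its block comes first. At most $LT/H$ rounds are late, because late rounds come last in each block. By Lemma 3.2 the learner earns at most $H+LT/H+\gamma T$. Hence
$$\mathsf{Reg}(\mathcal A;\mathbf r)\ \ge\ \frac12-\frac HT-\frac LH-\gamma .$$
The theorem follows, since $\frac HT=\frac{M+L}{2T}\le\frac M{2T}+\frac\gamma2+\frac1M$ and $\frac LH\le\frac{2L}{M}\le 2\gamma+\frac4M$. ∎

**Remark 3.3.** In Lemma 4.2 of Schneider and Vodrahalli (2024), the learner is right for long stretches and wrong for others, so the lengths of these stretches must be computed and compared. Here each block both punishes the learner and sets up its mistake in the next block. There is no need to track the window totals or to clear the memory, and the instance can be cut off at any round.

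## 4 Tightness and Symmetric Algorithms

### 4.1 One half is the right constant

When $T\gg M$, the alternating instance is asymptotically the worst two-action instance for every mean-based learner.

**Theorem 4.1.** *Let $\mathcal A$ be $M$-mean-based with tolerance $\gamma$. Every two-action instance $\mathbf r$ of length $T\ge M$ satisfies*
$$\mathsf{Reg}(\mathcal A;\mathbf r)\ \le\ \frac12+\frac{M}{2T}+2\gamma+\frac2M .$$

*Proof.* See Appendix A.1. ∎

### 4.2 Symmetry without stationarity

Schneider and Vodrahalli (2024, Section 5.3) also use their instance to rule out low-regret algorithms that are both symmetric and stationary. They repeat one window periodically, so that a symmetric learner always sees the same multiset of rewards. We borrow this device, average over its cyclic shifts, and combine it with the alternating instance. Stationarity is then unnecessary.

**Theorem 4.2.** *Let $\mathcal A$ be any symmetric $M$-bounded-recall algorithm. For every $T>M$ there is a two-action instance $\mathbf r$ of length $T$ with*
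$$\mathsf{Reg}(\mathcal A;\mathbf r)\ \ge\ \frac1{60}-\frac MT-\frac1M .$$

*Proof.* See Appendix A.2. ∎

## 5 Conclusion and Future Work

A mean-based learner on a sliding window earns almost nothing when the rewarded action switches at intervals just longer than half the window. This proves the theorem of Schneider and Vodrahalli, and on long horizons it attains the optimal two-action constant $1/2$. We leave two questions.

- What is the optimal constant for mean-based learners with $d>2$ actions?
- What is the least worst-case regret of a symmetric learner? We have not tried to optimize the constant $1/60$.

## A Omitted Proofs

### A.1 Proof of Theorem 4.1

Relabel the actions so that action 1 is best in hindsight, and put $z_t=r_{t,1}-r_{t,2}\in[-1,1]$. Then $T\cdot\mathsf{Reg}(\mathcal A;\mathbf r)=\sum_t z_t\,x_{t,2}$.

Call round $t$ *safe* if $\sum_{s=t-M}^{t-1}z_s>\gamma M$. By (1), a safe round contributes at most $\gamma$ to the sum. Any round contributes at most $\max(z_t,0)=(|z_t|+z_t)/2$.

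Split the horizon into $\lceil T/M\rceil$ intervals of length at most $M$. If an interval contains unsafe rounds, let $t$ be the last one. The others all lie in the window of $t$, so the unsafe rounds of this interval together contribute at most
$$1+\sum_{s=t-M}^{t-1}\frac{|z_s|+z_s}{2}\ \le\ 1+\frac{(1+\gamma)M}{2}.$$
Using $\lceil T/M\rceil\le T/M+1$ and $M\le T$, we obtain
$$\mathsf{Reg}(\mathcal A;\mathbf r)\le\gamma+\Big(1+\frac MT\Big)\Big(\frac12+\frac\gamma2+\frac1M\Big)\le\frac12+\frac M{2T}+2\gamma+\frac2M. \qquad ∎$$

### A.2 Proof of Theorem 4.2

Let $\rho$ be the maximum regret of $\mathcal A$ over instances in $\{e_1,e_2\}^T$. Take $H=\lceil 4M/7\rceil$ and $L=2H-M$. Then $M/2<H\le M$, and
$$\frac LM\ge\frac17,\qquad \frac LH\le\frac{M/7+2}{4M/7}\le\frac14+\frac4M .$$
For $i\in\{1,2\}$, let $W_i$ be the multiset with $M-H$ copies of $e_i$ and $H$ copies of $e_{3-i}$. Let $q_{t,i}$ be the probability that $\mathcal A$ assigns to action $i$ in round $t$ when its window holds $W_i$. Symmetry makes this well defined.

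First, repeat an ordering of $W_i$ periodically, starting from a uniformly random one of its $M$ cyclic shifts. In each round $t>M$ the window holds $W_i$, whatever the shift. The expected regret against action $3-i$ in that round is therefore
$$q_{t,i}\,\mathbb E[r_{t,3-i}-r_{t,i}]=q_{t,i}\,\frac LM\ \ge\ \frac{q_{t,i}}7 .$$
The first $M$ rounds contribute at least $-M$, and the total is at most $\rho T$. Thus
$$\sum_{t=M+1}^T q_{t,i}\le 7(\rho T+M)\qquad\text{for } i=1,2. \tag{2}$$

Now run $\mathcal A$ on the alternating instance with block length $H$, and consider an early round $t>M$ with $r_t=e_i$. Its window contains the preceding block, which supplies $H$ copies of $e_{3-i}$. The other $M-H<H$ rounds of the window lie in the two blocks adjacent to that one, and so have reward $e_i$. The window therefore holds $W_i$, and the learner earns $q_{t,i}$.

By (2), these rounds yield at most $14(\rho T+M)$ in total. There are at most $M+LT/H$ other rounds, and action 1 earns at least $T/2$. Consequently
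$$\rho T\ \ge\ \frac T2-M-\Big(\frac14+\frac4M\Big)T-14(\rho T+M).$$
Rearranging gives $\rho\ge\frac1{60}-\frac MT-\frac{4}{15M}$, which implies the theorem. ∎

### A.3 Windows of fixed length

The term $5/M$ in Theorem 3.1 does not vanish if $M$ stays fixed while $\gamma\to0$. For completeness, we show that for all $M\ge1$ and $T\ge3M$, some instance forces regret at least $1/9-9\gamma$. The bound $1/18-o(1)$ thus holds in this regime too.

If $\gamma M\ge1$, Theorem 3.1 already gives $1/3-9\gamma$.

If $\gamma M<1$, put $k=\lceil M/2\rceil$ and use the following period of length $M+1$: $k$ copies of $e_1$, then $k$ copies of $e_2$, then one zero vector if $M$ is even. Whenever $t>k$ and $r_t=e_i$, the window contains $k$ copies of $e_{3-i}$ and at most $k-1$ copies of $e_i$. Indeed, for $t\le M$ we are in the second block, and for $t>M$ the window together with round $t$ is one full period.

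The gap is at least $1>\gamma M$, so by (1) the learner earns at most $k+\gamma T$ in total. Action 1 earns at least $kT/(M+1)$. The regret is therefore at least
$$\frac{k}{M+1}\Big(1-\frac{M+1}{T}\Big)-\gamma\ \ge\ \frac13\cdot\frac13-\gamma. \qquad ∎$$
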